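# Optimal Aggregated Predictors of the Voter Model Need Not Be Hierarchical

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Optimal Prediction Problem of Lamarche-Perrin, Banisch and Olbrich, an observer may count opinions in any collection of agent subsets. We ask whether the best collection is a hierarchy of levels, and what is lost by assuming that it is. We study the prediction of one agent in a Voter Model with a uniform initial state, measured after a bounded expected number of interactions per agent.

When influence on the target is spread roughly evenly over $n\to\infty$ agents, we show that the Information Bottleneck curve of all collections is a staircase with steps of width $\frac12\log n$. On large tori at diffusive horizons, after $s$ updates per agent, the fraction of predictive information lost on step $k\ge1$ is of order $4^{-k}/(1+s)$. It is of order $k^{-2}/(1+s)$ for hierarchies and $k^{-2}$ for neighbourhoods of the target. Hierarchies therefore need exponentially more steps to reach high accuracy. On the ring with $s>0$, we solve the first step exactly in the limit. The solution is an evenly spaced sample whose density is a devil's staircase function of the agents' influence.

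**Keywords:** Information Bottleneck, Voter Model, Aggregated Measurements, Multilevel Prediction, Systematic Sampling.

## Table of Notations

| Symbol | Meaning |
|---|---|
| $\Omega$, $N$ | agent set and its size |
| $t$, $\tau$ | current time and prediction horizon |
| $Z$, $Y$ | current spins and future spin of the target |
| $\eta_{\mathcal A}$ | counts in the subsets of a collection $\mathcal A$ |
| $w$, $n$ | influence vector and $1/\max_i w_i$ |
| $Q$ | covariance form of $Z$ |
| $\Lambda(\mathcal A)$ | fraction of predictive information lost |
| $D_k^\star$ | least-squares loss of $k$ subsets in class $\star$ |
| $b$, $\Gamma^\star(b)$ | rescaled trade-off parameter and optimal cost |

## 1 Introduction

A forecaster who can only count, for instance the supporters of an opinion or the sites occupied by a species, must decide which groups to count. The habitual choice is a hierarchy: a district, its region, the whole country. This paper examines whether that habit survives optimisation.

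Lamarche-Perrin, Banisch and Olbrich [15] provide the setting. They restrict the Information Bottleneck (IB) method [19] to *feasible* measurements, which in the Voter Model (VM) are lists of counts over agent subsets. Their definition allows every collection of subsets, but their diagrams compare nested or disjoint ones, and on the ring they compare arcs centred at the target. Their theorem for pruning the solution space, surveyed in [9], exploits groups of interchangeable agents, as do their conjectures on overlapping subsets. A ring has no large groups of this kind. We therefore ask: *when all feasible measurements compete, is the winner made of levels at all?*

In general it is not. We first reduce the problem, for a single target agent and under assumptions (A1) and (A2) below, to approximating one vector by a combination of $k$ indicator functions. The reduction covers collections with any number of subsets and allows any nonlinear use of the counts. On tori at diffusive horizons, it reveals two separate gains. Overlapping subsets can record the binary digits of each agent's influence, which gives an exponential gain. Scattered subsets can exploit the agreement already established between neighbours, which gains a factor of order $1+s$ after $s$ updates per agent. Overlap is already necessary, for suitable parameters, on a ring of four agents.

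Other solved IB problems, such as the Gaussian case [4] and critical lattice systems at strong compression [10], let the encoder weight its inputs freely. Here the weights are zero or one, and the cost is the joint entropy of exact counts. We control this cost with Halász's inequality [12], in the form given by Ferber, Jain and Zhao [8].

Our constructions borrow from scalar quantisation [17], Sigma–Delta modulation [6], and the approximation of network weights by sums of binary vectors [11]. The merit of evenly spaced samples under convex correlations is classical in survey sampling [13]. The devil's staircase of Section 5 is that of a lattice gas with convex repulsion [1, 14, 18]. What is new is the reduction, the matching bounds over all feasible measurements, and the identification of these objects as optimal predictors.

Section 2 sets up the problem and Section 3 proves the reduction. Section 4 treats tori, Section 5 treats the ring, and Section 6 discusses the scope of the results.

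## 2 Optimal Prediction over All Feasible Measurements

### 2.1 Model and Classes of Measurements

The initial state $X^0$ is uniform on $\{0,1\}^\Omega$. At each step a directed edge $(i,j)$, with $i\ne j$, is drawn independently from a fixed distribution, and $j$ copies $i$. Let $p$ be the largest probability that a given agent is an endpoint of this edge. Fix a target agent $o$, and put $Z_i=2X_i^t-1$ and $Y=2X_o^{t+\tau}-1$.

A collection $\mathcal A\subset2^\Omega$ defines the pre-measurement
$$\eta_{\mathcal A}=\Big(\sum_{i\in A}X_i^t\Big)_{A\in\mathcal A}.$$
The Optimal Prediction Problem (OPP) is to minimise $H(\eta_{\mathcal A})-\beta I(\eta_{\mathcal A};Y)$. Logarithms are natural.

**Definition 1 (Hierarchy).** *A collection is* hierarchical *if any two of its members are nested or disjoint. We write* hier *for this class and* all *for the class of all collections.*

Let $V_{\mathcal A}\subset\mathbb R^\Omega$ be the span of the indicators $1_A$, $A\in\mathcal A$.

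**Observation 1.** *If $\mathcal A$ has $k$ members, a vector of $V_{\mathcal A}$ takes at most $2^k$ values. If $\mathcal A$ is hierarchical, it takes at most $k$ nonzero values.*

*Proof.* The value at $i$ depends only on which members contain $i$. In a hierarchy, the smallest of these determines the others. □

### 2.2 Influence and Loss

Follow the copying events backwards from $o$ at time $t+\tau$, as in the usual duality [16]. Let $w_i$ be the probability of arriving at agent $i$ at time $t$. Then $w$ is a probability vector and
$$\mathbb E[Y\mid Z]=S:=\langle w,Z\rangle.$$
Put $n=1/\|w\|_\infty$ and $Q(f)=\operatorname{Var}\langle f,Z\rangle$, with associated bilinear form $Q(f,f')$. Unmarked norms are Euclidean, and $\operatorname{mmse}(S\mid\cdot)=\mathbb E\operatorname{Var}(S\mid\cdot)$.

**Definition 2 (Losses and Cost).** *For a class $\star$ of collections, let*
$$\Lambda(\mathcal A)=1-\frac{I(\eta_{\mathcal A};Y)}{I(Z;Y)},\qquad
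D_k^\star=\min_{\substack{\mathcal A\in\star\\|\mathcal A|\le k}}\ \min_{v\in V_{\mathcal A}}\frac{Q(w-v)}{Q(w)},$$
$$\Gamma^\star(b)=\min_{\mathcal A\in\star}\left[\frac{H(\eta_{\mathcal A})}{\frac12\log n}+b\,\Lambda(\mathcal A)\right].$$
*The bracket is the* cost *of $\mathcal A$.*

Minimising the cost is exactly the OPP with $\beta=b\log n/(2I(Z;Y))$. Note that $D_0^\star=1$.

## 3 A General Result on the Information Bottleneck Curve

### 3.1 Assumptions and General Reasoning

Consider a sequence of VMs, times and horizons such that, for some constant $\sigma$:

**(A1)** $p\to0$ and $pt\le\sigma$. Each agent has thus taken part in a bounded expected number of interactions.

**(A2)** $n\to\infty$ and $\|w\|^2\ge1/(\sigma n)$. A fixed share of the influence is thus carried by agents whose weights are comparable to the largest.

A measurement of low entropy turns out to have low rank outside a small set of agents. A measurement of bounded rank is in turn no more useful than its best linear combination. Together, these two facts determine the IB curve.

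### 3.2 Theorems

Assume (A1) and (A2), and let $\star$ be *all* or *hier*. If $N=O(n)$, then $\star$ may also be any nonempty class closed under taking subcollections.

**Theorem 1.** *For every $k\ge0$ and $\varepsilon>0$ there is $K=K(k,\varepsilon,\sigma)$ such that, far enough along the sequence:*

*(a) every $\mathcal A\in\star$ with $H(\eta_{\mathcal A})\le\frac{k+1}2\log n-K$ has $\Lambda(\mathcal A)\ge D_k^\star-\varepsilon$;*

*(b) some $\mathcal A\in\star$ with at most $k$ members has $H(\eta_{\mathcal A})\le\frac k2\log n+K$ and $\Lambda(\mathcal A)\le D_k^\star+\varepsilon$.*

**Theorem 2.** *For fixed $b>0$,*
$$\Gamma^\star(b)=\min_{k\ge0}\,(k+bD_k^\star)+o(1).$$
*Every optimal collection in $\star$ has complexity $(k+o(1))\frac12\log n$ and loss $D_k^\star+o(1)$, for an integer $k$ attaining this minimum up to $o(1)$.*

We need four lemmas. Call *families* the classes of agents whose states at time $t$ descend from the same agent at time $0$. Given the selected edges, distinct families carry independent uniform spins. Writing $f(F)=\sum_{i\in F}f_i$, we have $Q(f)=\mathbb E\sum_Ff(F)^2$. Define the random form
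$$Q_\ell(f)=\sum_{|F|\le\ell}f(F)^2.$$

**Lemma 1.** *Let $\kappa=e^{7\sigma}$ and $p\le\frac12$. For all $f,f'$:*

1. $\kappa^{-1}\|f\|^2\le Q(f)\le\kappa\|f\|^2$ *and* $|Q(f,f')|\le\kappa\|f\|_1\|f'\|_\infty$;
2. $\mathbb E\langle f,Z\rangle^4\le3\kappa\|f\|^4$;
3. $\mathbb EQ_\ell(f)\ge Q(f)-\kappa\|f\|^2/\ell$;
4. $\operatorname{Var}Q_\ell(f)\le4\kappa\ell^4\|f\|_4^4$.

**Lemma 2.** *Let $M$ be a $k\times m$ matrix with entries in $\{0,\dots,\ell\}$, let $\xi$ be uniform on $\{\pm1\}^m$, and let $a\in\mathbb R^m$. There is $c\in\mathbb R^k$ with $\|c\|_\infty\le K\|a\|_\infty$ and*
$$\operatorname{mmse}(\langle a,\xi\rangle\mid M\xi)\ge\|a-M^{\mathsf T}c\|^2-K\|a\|_\infty^2,$$
*where $K$ depends only on $k$ and $\ell$.*

**Lemma 3.** *Let $p\le\frac12$ and $0<\varepsilon<1$. There is $K=K(k,\varepsilon,\sigma)$ such that, whenever $|\mathcal A|\le k$ and $E\subset\Omega$,*
$$\operatorname{mmse}(S\mid\eta_{\mathcal A},Z_E)\ge(1-\varepsilon)\min_{v\in V_{\mathcal A}}Q(w-v)-K\frac{1+|E|}{n^2}.$$

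**Lemma 4.** *Let $(k+1)p\le\frac12$. Every collection $\mathcal A$ admits a subcollection $\mathcal A'$ with at most $k$ members, and a set $E$ with*
$$|E|\le K(k,\sigma)\,e^{2H(\eta_{\mathcal A})/(k+1)},$$
*such that each $1_A$, $A\in\mathcal A$, agrees outside $E$ with a vector of $V_{\mathcal A'}$. In particular, $(\eta_{\mathcal A'},Z_E)$ determines $\eta_{\mathcal A}$.*

### 3.3 Proofs

We use two published inequalities.

- *Efron–Stein* [3, Theorem 3.1]. If $U$ is a function of independent variables, and $U_u$ is any function of all but the $u$-th, then $\operatorname{Var}U\le\sum_u\mathbb E(U-U_u)^2$.
- *Halász* [8, Theorem 1.11]. If a list of real vectors splits into an even number $T$ of groups of rank $r$, then their sum with independent uniform signs takes any given value with probability at most $\big(2^{-T}\binom T{T/2}\big)^r\le T^{-r/2}$.

*Proof of Lemma 1.* Give the agents distinct labels at time $0$, copied along with their states. Each label has a counter, initially $1$, which increases by one whenever the selected edge has an endpoint carrying that label. The counter bounds the number of carriers of the label.

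Let $J_i^u$ be the counter of the label carried by $i$ at time $u$, and let $m_u=\max_i\mathbb E(J_i^u)^2$. If $i$ copies $j$, the new value is $J_j^u+1\le2J_j^u$, and these events have total probability at most $p$. Otherwise the value stays the same or increases by one, the latter with conditional probability at most $pJ_i^u$. Hence $m_{u+1}\le(1+4p+3p)m_u$. If $F_i$ is the family of $i$, this gives
$$\mathbb E|F_i|^2\le\mathbb E(J_i^t)^2\le\kappa.$$

The upper bounds in (1) follow from $\sum_Ff(F)^2\le\sum_if_i^2|F_i|$ and $Q(f,f')=\mathbb E\sum_if_if'(F_i)$. An agent touched by no edge is a family by itself. This has probability at least $(1-p)^t\ge4^{-\sigma}$, which gives the lower bound.

Given the edges, the fourth moment in (2) is at most
$$3\Big(\sum_Ff(F)^2\Big)^2\le3\|f\|^2\sum_if_i^2|F_i|^2.$$
For (3), the families larger than $\ell$ contribute at most $\sum_if_i^2|F_i|^2/\ell$.

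For (4), suppress step $u$. Only the final families of the labels at the two endpoints can change, and their union $B_u$ does not change. In either run, their contribution to $Q_\ell(f)$ lies between $0$ and $2\ell^2\max_{B_u}f_i^2$. The squared change is thus at most $4\ell^4\sum_{i\in B_u}f_i^4$. Agent $i$ belongs to $B_u$ for exactly $J_i^t-1$ steps, and Efron–Stein concludes. □

*Proof of Lemma 2.* Delete redundant rows, giving them coefficient zero, and let $c$ minimise $\|a-M^{\mathsf T}c\|$. Cramer's rule and the Cauchy–Binet formula give the classical identity (see [2])
$$c=\frac{\sum_J(\det M_J)^2\,(M_J^{\mathsf T})^{-1}a_J}{\sum_J(\det M_J)^2},$$
where $J$ runs over the column bases. Only finitely many matrices $M_J$ are possible, so $\|c\|_\infty\le K\|a\|_\infty$.

The residual $z=a-M^{\mathsf T}c$ satisfies $Mz=0$ and $\|z\|_\infty\le K\|a\|_\infty$. The error to be bounded equals $\|z\|^2-\|\mathbb E[\langle z,\xi\rangle\mid M\xi]\|_{L^2}^2$. It therefore suffices to prove
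$$\|\mathbb E[\langle z,\xi\rangle\mid M\xi]\|_{L^2}\le K\|z\|_\infty.\tag{1}$$

Group the columns by their value $y$. Let $m_y$ be the size of a group, $\bar\xi_y$ its mean sign, and $\zeta_y$ the sum of $z$ over it. By symmetry within groups, we may replace $\langle z,\xi\rangle$ in (1) by $\sum_y\zeta_y\bar\xi_y$. We also have $\sum_y\zeta_yy=0$.

The linear relations among the $y$ whose signs weakly agree with those of $\zeta$, and which vanish where $\zeta$ does, form a rational polyhedral cone. Only finitely many such cones are possible. Hence $\zeta=\sum_u\alpha_uu$, without cancellation, where $\alpha_u\ge0$ and $u$ runs over boundedly many nonzero integer relations of bounded size. With $m_u=\min\{m_y:u_y\ne0\}$, we get $\alpha_u\le m_u\|z\|_\infty$. So (1) follows from
$$\Big\|\mathbb E\Big[\sum_yu_y\bar\xi_y\Bigm|M\xi\Big]\Big\|_{L^2}\le K/m_u.\tag{2}$$

This is trivial if $m_u<\|u\|_1$. Otherwise, draw $|u_y|$ distinct columns uniformly from each group $y$. Let $P_\pm(\xi)$ be the probability that, for every $y$, all columns drawn from group $y$ have sign $\pm\operatorname{sgn}u_y$. For a fixed draw, reversing the drawn signs exchanges the two events. It also preserves $M\xi$ on them, since $\sum_yu_yy=0$. Thus $\mathbb E[P_+-P_-\mid M\xi]=0$.

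Comparison with draws with replacement gives
$$P_\pm=2^{-\|u\|_1}\prod_y\big(1\pm\operatorname{sgn}(u_y)\bar\xi_y\big)^{|u_y|}+O(1/m_u),$$
and therefore
$$2^{\|u\|_1-1}(P_+-P_-)=\sum_yu_y\bar\xi_y+O\Big(\frac1{m_u}+\sum_{u_y\ne0}\bar\xi_y^2\Big).$$
Since $\|\bar\xi_y^2\|_{L^2}\le\sqrt3/m_y$, this proves (2). □

*Proof of Lemma 3.* Fix an integer $\ell\ge\kappa(\kappa+1)/\varepsilon$. Reveal the edges up to time $t$, and the spins of the families that meet $E$ or have more than $\ell$ members. This can only lower the error.

Apply Lemma 2 to the remaining families, with $M_{A,F}=|A\cap F|$ and $a_F=w(F)$. We obtain a random vector $f\in w+V_{\mathcal A}$, with $\|f\|_\infty\le K/n$, for which the conditional error is at least
$$Q_\ell(f)-K(1+|E|)/n^2.$$

Because $f$ is random, we need a bound that is uniform on the span of $w$ and $V_{\mathcal A}$. Take an Auerbach basis $(\varphi_j)$ of this space for the norm $\|\cdot\|_4$. This means that $\|\varphi_j\|_4=1$ and that every coordinate of every $f$ is at most $\|f\|_4$ in absolute value. Put
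$$\Xi=\sum_{j,j'}\big|Q_\ell(\varphi_j,\varphi_{j'})-\mathbb EQ_\ell(\varphi_j,\varphi_{j'})\big|.$$
Polarisation and Lemma 1(4) give $\mathbb E\Xi^2\le K$. Simultaneously for all $f$ in the span,
$$\begin{aligned}
Q_\ell(f)&\ge Q(f)-\kappa\|f\|^2/\ell-\Xi\|f\|_\infty\|f\|\\
&\ge Q(f)-(\kappa+1)\|f\|^2/\ell-\ell\,\Xi^2\|f\|_\infty^2\\
&\ge(1-\varepsilon)Q(f)-\ell\,\Xi^2\|f\|_\infty^2,
\end{aligned}$$
where the first line uses $\|f\|_4^2\le\|f\|_\infty\|f\|$. Taking expectations proves the lemma. □

*Proof of Lemma 4.* Associate to each agent its membership vector in $\{0,1\}^{\mathcal A}$. Choose a maximal list of disjoint blocks of $k+1$ agents whose vectors are linearly independent. Let $m$ be their number and $E$ their union. Outside $E$ the incidence matrix has rank at most $k$, and a row basis gives $\mathcal A'$. It remains to bound $m$, which we may assume large.

Let $T$ count the blocks touched by no edge up to time $t$. Then $\mathbb ET\ge cm$ with $c=4^{-(k+1)\sigma}$. Suppressing a step changes $T$ by at most $2$, and only if the step touches $E$. Efron–Stein gives $\operatorname{Var}T\le4(k+1)\sigma m$, so $T\ge cm/2$ with probability $1-O(1/m)$.

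Condition on the edges and on all initial spins outside the untouched blocks, discarding one block if $T$ is odd. The remaining spins are independent and uniform. Halász's inequality yields
$$H(\eta_{\mathcal A})\ge\big(1-O(1/m)\big)\tfrac{k+1}2\log(cm/2-1)\ge\tfrac{k+1}2\log m-K.\qquad\square$$

*Proof of Theorem 1.* We may take $\varepsilon<1$. Let
$$\Psi(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big].$$
Since $Y$ is a uniform sign, $I(\eta_{\mathcal A};Y)=\mathbb E\Psi(\mathbb E[S\mid\eta_{\mathcal A}])$ and $I(Z;Y)=\mathbb E\Psi(S)$. We have $0\le\Psi(x)-x^2/2\le x^4$. Lemma 1, (A2) and $\|w\|^2\le1/n$ show that $Q(w)$ is of order $1/n$ and that $\mathbb ES^4=O(n^{-2})$. Hence, uniformly in $\mathcal A$,
$$\Lambda(\mathcal A)=\operatorname{mmse}(S\mid\eta_{\mathcal A})/Q(w)+O(1/n).\tag{3}$$

(a) Lemma 4 gives $\mathcal A'\in\star$ and $E$, where $|E|/n$ is as small as we wish if $K$ is large. The error given $\eta_{\mathcal A}$ is at least the error given $(\eta_{\mathcal A'},Z_E)$. Apply Lemma 3 with $\varepsilon/2$, and then (3).

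(b) An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$ [5]. By Lemma 1, $k$ subsets of size $O(n)$ thus have complexity at most $\frac k2\log n+O(1)$. Let $\mathcal A$ and $v$ attain $D_k^\star$. If $N=O(n)$, we conclude by (3), since $\operatorname{mmse}(S\mid\eta_{\mathcal A})\le Q(w-v)$.

In general we shrink the subsets. As $Q(v)\le Q(w)$, we have $\|v\|^2\le\kappa^2/n$. By Observation 1, there is $j\in\{0,\dots,2^k\}$ such that $n|v|$ takes no value in $(\varepsilon^{j+1},\varepsilon^j]$. For $B=\{i:n|v_i|>\varepsilon^j\}$,
$$|B|\le\kappa^2\varepsilon^{-2j}n,\qquad\|v1_B\|_1\le\kappa^2\varepsilon^{-j},\qquad\|v1_{B^c}\|_\infty\le\varepsilon^{j+1}/n.$$
Consequently
$$Q(w-v1_B)\le Q(w-v)+2|Q(w-v1_B,v1_{B^c})|\le Q(w-v)+2\kappa(1+\kappa^2)\varepsilon/n.$$
The collection $\{A\cap B:A\in\mathcal A\}$ is hierarchical if $\mathcal A$ is, and it proves (b) after rescaling $\varepsilon$. □

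*Proof of Theorem 2.* The minimum is attained at some $k\le b$, so Theorem 1(b) gives the upper bound.

For an optimal collection, put $h=H(\eta_{\mathcal A})/(\frac12\log n)$. Comparison with the empty measurement gives $h\le b$. Take $k=\lfloor h+(\log n)^{-1/2}\rfloor$. Then $h\ge k-o(1)$. Also $(k+1-h)\log n\to\infty$, so Theorem 1(a) gives $\Lambda\ge D_k^\star-o(1)$. These two inequalities give the lower bound, and the upper bound forces both to be tight. □

## 4 Application to the Voter Model on Tori

### 4.1 Model Presentation

Let $\Omega=(\mathbb Z/L\mathbb Z)^d$ and $o=0$, with uniformly chosen nearest-neighbour edges. The ring is the case $d=1$. We take
$$L\to\infty,\qquad t/N\to s\in[0,\infty),\qquad\tau/(NL^2)\to\theta\in(0,\infty).$$
Here $p=2/N$, so (A1) holds. Integrals without bounds are over the unit torus.

**Influence.** The backward walk has eigenvalues $1-\lambda(\omega)/N$, where $\lambda(\omega)=\frac1d\sum_j(1-\cos\omega_j)$. Fourier inversion and dominated convergence give $Nw_i-G_i\to0$ uniformly, where
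$$G_i=g(i/L),\qquad g(x)=\sum_{m\in\mathbb Z^d}e^{-2\pi^2\theta|m|^2/d}\cos(2\pi m\cdot x).$$
The heat kernel $g$ is positive, analytic and nonconstant, and $\int g=1$. Hence (A2) holds and $N=O(n)$.

**Definition 3 (Neighbourhood).** *A* neighbourhood *is a set $\{i:G_i\ge y\}$. The class* nb *consists of all collections of neighbourhoods.*

On the ring $g$ is symmetric and unimodal, so these are the centred arcs of [15].

**Covariance.** Let $C_s(x)$ be the probability that a rate-$2$ simple random walk on $\mathbb Z^d$, started at $x$, hits $0$ by time $s$. The covariance of two spins is the probability that their backward walks meet. Until they do, their difference jumps with probability $2/N$ at each step. Poisson approximation, with the bound $(2t/N)^r/r!$ on the probability of $r$ or more jumps, gives
$$Q(f)=\sum_{i\in\Omega}\sum_{x\in\mathbb Z^d}C_s(x)f_if_{i+x}+o(1)\|f\|^2\tag{4}$$
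uniformly in $f$. Write $\hat C$ for the Fourier transform of $C_s$, and $\chi=\hat C(0)$. Then
$$D_k^\star=\min_v\frac{Q(G-v)}{N\chi\int g^2}+o(1),\tag{5}$$
where $v$ ranges over the vectors allowed in Definition 2.

Let $\mathbf e$ be the first unit vector. If $f_i=f^0(i/L)+(-1)^{i_1}f^1(i/L)$, with $f^0,f^1$ Riemann integrable and $1\le i_1\le L$, then
$$Q(f)/N\to\chi\int(f^0)^2+\hat C(\pi\mathbf e)\int(f^1)^2.\tag{6}$$
This follows from (4) for step functions, and then in general by approximation.

### 4.2 The Price of Levels

**Theorem 3.** *For each fixed $s\ge0$ and $k\ge1$, and all large $L$,*
$$D_k^{\rm all}\asymp\frac{4^{-k}}{1+s},\qquad D_k^{\rm hier}\asymp\frac{k^{-2}}{1+s},\qquad D_k^{\rm nb}\asymp k^{-2}.$$
*For each fixed $b\ge1$ and all large $L$,*
$$\Gamma^{\rm all}(b)=\log_4\Big(1+\frac b{1+s}\Big)+O(1),\qquad
\Gamma^{\rm hier}(b)\asymp\Big(1+\frac b{1+s}\Big)^{1/3},\qquad
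\Gamma^{\rm nb}(b)\asymp b^{1/3}.$$
*All implied constants depend only on $d$ and $\theta$.*

A hierarchy thus needs of the order of $2^k$ steps of complexity to match $k$ unrestricted counts. Once $b/(1+s)$ exceeds a constant, no hierarchy is optimal on a large torus. For neighbourhoods, we can say more without unspecified constants.

**Theorem 4.** *Fix $b>0$. Suppose that, along a sequence $L\to\infty$, a collection of neighbourhoods is optimal among all collections. Then its complexity is at most $(2+o(1))\frac12\log N$. If $s>0$, the better of the empty and macroscopic measurements has the same cost up to $o(1)$.*

So for $s>0$, whenever neighbourhoods improve on these two trivial choices at leading order, they are themselves beaten.

**Lemma 5.** *For some $c=c(d)>0$ and all $s$ and $\omega$,*
$$\hat C(\omega)\ge\frac{c\chi}{1+s},\qquad\lambda(\omega)\hat C(\omega)\le\frac{4\chi}{1+s}.$$

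### 4.3 Proofs

*Proof of Lemma 5.* The function $\gamma(s)=1-C_s(\mathbf e)$ is nonincreasing. With $\Delta$ the generator of the rate-$1$ walk, $\partial_sC_s=2\Delta C_s+2\gamma(s)1_{\{0\}}$. Hence
$$\hat C=e^{-2s\lambda}+2\int_0^s\gamma(u)e^{-2(s-u)\lambda}\,du,\qquad\chi=1+2\int_0^s\gamma(u)\,du.$$

Since $\lambda\le2$, we get $\hat C\ge\gamma(s)/2$. By the classical non-return estimates for simple random walk (see [7]), $\gamma(s)$ is of order $(1+s)^{-1/2}$ for $d=1$, of order $1/\log(2+s)$ for $d=2$, and of order $1$ for $d\ge3$. In each case $\chi\le K(1+s)\gamma(s)$, which proves the first bound.

Splitting the integral at $s/2$ gives $\lambda\hat C\le\lambda e^{-s\lambda}\chi+\gamma(s/2)\le2\chi/s$. Together with $\lambda\hat C\le2\chi$, this proves the second. □

*Proof of Theorem 3.* **Lower bounds.** On some cube, $\partial_1g$ is bounded below by a positive constant. Each line of that cube in direction $\mathbf e$ carries of the order of $L$ values of $G$, spaced at least a constant multiple of $1/L$ apart. If $v$ takes at most $m$ values and $L$ is large, half of these values are at distance at least $c/m$ from every value of $v$. Thus
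$$\|G-v\|^2\ge c'N/m^2.\tag{7}$$
By Observation 1 we may take $m=2^k$ for *all* and $m=k+1$ for *hier*. Equations (4) and (5) and Lemma 5 give the two lower bounds.

**Upper bounds.** Fix an integer $q\ge1$ and put $h=\max g/q$. On each line in direction $\mathbf e$, number the agents from $1$ to $L$ and set
$$\Sigma_i=G_1+\dots+G_i,\qquad v_i=h\big(\lfloor\Sigma_i/h\rfloor-\lfloor\Sigma_{i-1}/h\rfloor\big).$$
Then $v_i/h\in\{0,\dots,q\}$, and $G_i-v_i=u_i-u_{i-1}$ with $u_i=\Sigma_i-h\lfloor\Sigma_i/h\rfloor\in[0,h)$. So $G-v$ is a periodic difference of $u$, apart from one error of size at most $h$ per line. Since $|1-e^{\mathrm i\omega_1}|^2\le2d\lambda(\omega)$, Lemma 5 gives
$$Q(G-v)\le\frac{8d\chi}{1+s}\,h^2N+o(N).$$
For $q=k$, the vector $v$ is a combination of the nested sets $\{v\ge jh\}$. For $q=2^k-1$, it is a combination of the $k$ sets
$$A_j=\{i:\text{the $j$-th binary digit of }v_i/h\text{ is }1\}.$$

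**Neighbourhoods.** We claim that
$$D_k^{\rm nb}\to q_k:=\min_{P\subset\mathbb R,\ |P|\le k}\frac{\int\operatorname{dist}(g,P\cup\{0\})^2}{\int g^2}.\tag{8}$$
Rounding $G$ to the nearest point of $P\cup\{0\}$ uses at most $k$ neighbourhoods. The level sets of $g$ are null, so (6) gives the upper bound.

Conversely, take minimisers $v$, which satisfy $\|v\|^2=O(N)$. Their thresholds cut $\Omega$ into at most $k+1$ cells, with $v=0$ on the outermost. Pass to a subsequence along which the thresholds converge, as do the values of $v$ on the cells of positive limiting density. Let $v'$ equal $v$ on those cells and $0$ elsewhere. Cauchy–Schwarz gives $\|v-v'\|_1=o(N)$, so Lemma 1(1) gives $Q(G-v)\ge Q(G-v')-o(N)$. Applying (6) to the limiting step function of $g$ proves (8).

Equally spaced points and (7) show that $q_k\asymp k^{-2}$. The estimates of $\Gamma^\star$ follow from Theorem 2 by minimising over $k$. □

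*Proof of Theorem 4.* The collection is also optimal within *nb*. By Theorem 2, we may pass to a subsequence along which its complexity is $(k+o(1))\frac12\log N$ and its loss tends to $q_k$. Optimality among all collections then excludes
$$\limsup D_k^{\rm all}<q_k.\tag{9}$$

Let $P$ attain $q_k$. The distribution of $g$ has no atoms and charges every subinterval of its range. Hence $P$ consists of $k$ points $y_1<\dots<y_k$, each the mean of $g$ on a cell of positive measure. In particular, they are interior to the range.

Suppose $k\ge3$. The subset sums of the $k$ numbers
$$y_1,\quad y_2-y_1,\quad y_3-y_2,\quad y_4,\ \dots,\ y_k$$
include $P\cup\{0\}$ and also $y_1+y_3-y_2$. Rounding $G$ to these sums gives a combination of $k$ indicators. If $y_1+y_3-y_2\ne y_2$, the new point strictly lowers the error. Otherwise, add $\varepsilon$ to the second number and subtract it from the third. This replaces $y_2$ by both $y_2\pm\varepsilon$, and lowers the error on its cell $U$ by $2\varepsilon\int_U|g-y_2|-O(\varepsilon^2)$. In either case (6) gives (9). So $k\le2$.

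Now let $s>0$ and $k\ge1$. If the optimal rounding of $g$ is constant, the macroscopic measurement does as well. Otherwise it uses two consecutive values $z-h$ and $z+h$, with $z$ interior to the range of $g$. On the layer $U=\{|g-z|<\varepsilon\}$, replace it by the alternating pattern $z+(-1)^{i_1}h$. This introduces no new value, so $k$ subsets still suffice. By (6), the contribution of $U$ changes from at least $\chi(h-\varepsilon)^2|U|$ to at most $(\chi\varepsilon^2+\hat C(\pi\mathbf e)h^2)|U|$. Since $C_s(\mathbf e)>0$, we have $\hat C(\pi\mathbf e)<\chi$, and a small $\varepsilon$ gives (9) again. □

## 5 Optimal Predictors in the Ring

### 5.1 The Best Single Count

Keep the regime of Section 4, with $d=1$ and $s>0$. Let $W$ be the difference of two independent Poisson variables of mean $s$. For $m\ge1$ and $r\in[0,1]$, define
$$a_m=\frac ms\Pr(W=m),\qquad\mathcal E(r)=r+2\sum_{m\ge1}a_m\sum_{j\ge1}(mr-j)_+,$$
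$$\Phi(y)=\operatorname*{arg\,max}_{0\le r\le1}\,\big(yr-\mathcal E(r)\big).$$
For a measurable density $\rho$ with values in $[0,1]$, put
$$R(\rho)=\frac{\chi\,(\int g\rho)^2}{\int g^2\,\int\mathcal E(\rho)},\qquad R(0)=0.$$
The *systematic sample* of a continuous density $\rho$ consists of the agents $i\in\{1,\dots,N\}$ at which $\lfloor\sum_{j\le i}\rho(j/N)\rfloor$ increases.

**Theorem 5.** *(a) The function $\Phi$ is a complete devil's staircase. It is continuous and nondecreasing, takes each rational value in $[0,1]$ on an interval of positive length, and is rational almost everywhere.*

*(b) We have $D_1^{\rm all}\to\delta:=1-\max_{\mu>0}R(\Phi(\mu g))$. For a maximising $\mu$, the systematic sample of density $\Phi(\mu g)$ attains this limit. This density is nonconstant if $\min g<1-1/(2\chi)$.*

*(c) If $1/(1-\delta)<b<1/\delta$, that sample has cost $\Gamma^{\rm all}(b)+o(1)$. Conversely, every optimal collection has a member $A$ such that, outside a common set of $o(N)$ agents, all members equal $A$ or are empty. Every weak limit of $x\mapsto1_A(\lceil Nx\rceil)$ is $\Phi(\mu g)$ for a maximising $\mu$.*

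By Theorem 3, $\delta\asymp1/(1+s)$. The window in (c) is therefore nonempty for large $s$, and its length is then of order $s$.

*Proof.* (a) All $a_m$ are positive. Hence $\mathcal E'$ increases only by jumps, with a jump $2\sum_{l\ge1}lq\,a_{lq}$ at each reduced fraction of denominator $q$ in $(0,1)$. So $\mathcal E$ is strictly convex, and $\Phi$ is the continuous generalised inverse of $\mathcal E'$. The jumps become plateaus whose lengths add up to $\mathcal E'(1^-)-\mathcal E'(0^+)$. Outside the interval between these two slopes, $\Phi$ equals $0$ or $1$.

(b) The reflection principle gives $C_s(x)=\Pr(W\ge x)+\Pr(W>x)$ for $x\ge0$. Its second difference at $m\ge1$ is $\Pr(W=m-1)-\Pr(W=m+1)=a_m$. Therefore
$$C_s(x)=\sum_ma_m(m-|x|)_+,\qquad\sum_mma_m=1,\qquad\sum_mm^2a_m=\chi.$$
For a set $A$, put $\nu_m(i)=\sum_{j=1}^m1_A(i+j)$. Equation (4) becomes
$$Q(1_A)=\sum_ma_m\sum_i\nu_m(i)^2+o(N).\tag{10}$$
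The convex function $\Upsilon(y)=y+2\sum_{j\ge1}(y-j)_+$ interpolates $y^2$ linearly between nonnegative integers. So $\nu_m^2=\Upsilon(\nu_m)$ and $\mathcal E(r)=\sum_ma_m\Upsilon(mr)$.

From any sequence of nonempty sets $A$, extract a subsequence whose rescaled indicators converge weakly to some $\rho$. Then $\nu_m$ converges weakly to $m\rho$. Convexity and Fatou's lemma give $\liminf Q(1_A)/N\ge\int\mathcal E(\rho)$, while $Q(G,1_A)/N\to\chi\int g\rho$. The fraction of variance explained by $A$ thus satisfies
$$\limsup\frac{Q(G,1_A)^2}{Q(G)\,Q(1_A)}\le R(\rho).\tag{11}$$
If $\rho=0$, this holds because the ratio is $O(|A|/N)$ by Lemma 1(1).

The functional $R$ is weakly upper semicontinuous, including at $0$, where $R(\rho)=O(\int\rho)$. It therefore has a maximiser, which is nonzero. Now
$$\chi R(\rho)\int g^2=\max_{c>0}\int\big(2c\chi g\rho-c^2\mathcal E(\rho)\big).$$
Fixing the optimal $c$ and maximising pointwise shows that every maximiser is $\Phi(\mu g)$, with $\mu=2\chi/c$.

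Such a density $\rho$ is continuous and piecewise monotone. For its systematic sample, $\nu_m(i)$ is the floor or the ceiling of $y_i=\sum_{j=1}^m\rho((i+j)/N)$ when $i\le N-m$. Fix $m$. Apart from boundedly many agents, the ring splits into boundedly many arcs on which $y_i$ stays between two consecutive integers. There $\Upsilon$ is affine, and $\sum_i(\nu_m(i)-y_i)$ telescopes to $O(m)$. Hence $N^{-1}\sum_i\nu_m(i)^2\to\int\Upsilon(m\rho)$. By dominated convergence in (10), the ratio in (11) tends to $R(\rho)$.

Finally, $\mathcal E(r)>\chi r^2$ for $0<r<1$, and $\mathcal E(1)=\chi$. A constant maximiser must therefore be $\rho=1$, with $c=1$. This requires $2\chi\min g\ge\mathcal E'(1^-)=2\chi-1$.

(c) The window is equivalent to $1+b\delta<\min(b,2)$, so Theorem 2 selects $k=1$. By (3), the sample has cost at most $1+b\delta+o(1)$.

An optimal collection has complexity $(\frac12+o(1))\log N$ and loss $\delta+o(1)$. Lemma 4 with $k=1$ gives an exceptional set of at most $N^{1/2+o(1)}$ agents. By Lemma 3 and (3), the subcollection $\mathcal A'$ has least-squares loss at most $\delta+o(1)<1$, so it consists of one set $A$. Outside the exceptional set, all other indicators are multiples of $1_A$. By (11), every weak limit of $1_A$ maximises $R$. □

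### 5.2 The Ring of Four Agents

**Observation 2.** *On the ring $\{1,2,3,4\}$ with target $1$, $t=0$, $\tau=5$ and $10^3\le\beta\le10^4$, the collection $\{\{1,2,4\},\{1,3\}\}$ is strictly more efficient than every hierarchy.*

*Proof.* The backward walk has eigenvalues $1,\frac34,\frac34,\frac12$, which gives $w=(771,496,285,496)/2048$. Put $u=2048^{-2}$. We compare the values of $H(\eta_{\mathcal A})+\beta\big(I(Z;Y)-I(\eta_{\mathcal A};Y)\big)$.

The overlapping pair has entropy $\frac{15}4\log2-\frac38\log3<2.19$. Its span contains $(781,496,285,496)/2048$, so its mean squared error is at most $100u$. Only the outcomes $(1,1)$ and $(2,1)$ leave $S$ undetermined. On them $|S|<\frac14$, where $\Psi''\le\frac{16}{15}$. Its value is thus at most $2.19+54\beta u$.

A hierarchy is equivalent to a collection of disjoint sets. If these partition $\Omega$ and refine $\{\{1\},\{2,4\},\{3\}\}$, the entropy is at least $\frac72\log2>2.42$. Otherwise an agent is omitted or two unequal weights share a set, and the mean squared error is at least $211^2u/2$. As $\Psi''\ge1$, the value is then at least $11130\beta u$. Both bounds exceed $2.19+54\beta u$ in the stated range. □

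## 6 Conclusion and Perspectives

### 6.1 Summary

Under (A1) and (A2), the OPP for one agent reduces asymptotically to a least-squares problem in which each subset costs $\frac12\log n$. On tori at diffusive horizons this has three consequences.

1. Loss decays exponentially with complexity for overlapping subsets, but only as an inverse square for hierarchies.
2. Scattered samples divide the loss by a factor of order $1+s$, whereas the limiting loss of neighbourhoods does not depend on $s$.
3. On the ring with $s>0$, the best single count has a density that locks onto rational values.

### 6.2 Theoretical Perspectives

The asymptotic results do not cover short horizons, where a few agents dominate $w$, or ages $s$ that grow with the system. For $k\ge2$, Theorem 3 determines the unrestricted loss only up to constant factors, and the exact optimal subsets remain unknown.

Finally, entropy charges nothing for the shape of a subset. If connected or nested regions are cheaper to observe in practice, that preference must be added to the objective, since it does not emerge from the bottleneck itself. Theorem 3 quantifies how much predictive efficiency it gives up.
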